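# The Price of Partial Coverage: Small-Gap Bounds for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic offline reinforcement learning (RL) with a Bellman complete function class can compete with any policy that the data cover. Its guarantees have a worse horizon dependence than tabular ones, and it has been open whether this is necessary when logged trajectories cover only one policy. We determine the minimax rate. Suppose total costs lie in $[0,1]$, the horizon is $H$, the classes have log-size $d$, and we observe $N$ trajectories. Against a comparator with concentrability $C$ whose cost exceeds the optimum by $\Delta$, our algorithm has excess cost

$$
\widetilde O\left(\sqrt{\frac{C\min\{C,H\}Hd}{N}}+H\sqrt{\frac{C\Delta d}{N}}+\frac{CH^2d}{N}\right).
$$

We call this a *small-gap* bound, because the usual $H/\sqrt N$ term is multiplied by $\sqrt\Delta$. It requires no variance model, transition model or density-ratio class. We then prove that all three terms are necessary, up to logarithmic factors, whenever $C,d\gtrsim\log H$.

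## 1 Introduction

Offline RL seeks a good policy from the logs of an unknown behavior policy. Logs rarely cover every policy, so the standard goal is to compete with one comparator that they do cover. With a Bellman complete class of value functions, pessimism achieves this goal with excess cost $\widetilde O(H\sqrt{Cd/N})$ (Xie et al., 2021a).

In tabular problems, the law of total variance improves the factor $H$ to $\sqrt H$ (Xie et al., 2021b; Li et al., 2024). For general value classes, Di et al. (2024) obtain a variance-based improvement by modeling second moments and assuming uniform coverage. They leave partial coverage open.

The obstacle is pessimism itself. To reject a bad policy $\pi$, the learner needs a confidence set containing $Q^\pi$. The behavior policy may repeatedly enter states where $\pi$ would fail and then recover from them. The one-step variances of $Q^\pi$ along a logged trajectory can therefore sum to order $H$. This raises the question: *what is the optimal rate for learning from trajectories under Bellman completeness and single-policy coverage?*

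We answer this question by splitting $Q^\pi$ into $Q^\star$ and the gap $Q^\pi-Q^\star$. The first part has total variance at most one along any behavior policy. The second is nonnegative, and it is small along the trajectories of a good comparator. Techniques for small-loss bounds thus apply to the gap, even when every policy has large cost.

Our contributions are as follows:

1. We give a pessimistic algorithm with a small-gap bound (Section 5). If an optimal policy is covered with constant $C$, the leading term is $\sqrt{Hd/N}$, which has the tabular horizon dependence.
2. We prove that the leading term must grow linearly in $C$ until $C$ reaches $H$, unlike the tabular $\sqrt C$ (Section 6).
3. We prove that the other two terms are also necessary, even for learners that output policies outside the given class (Section 6). In particular, the classical rate is optimal against comparators with constant gap.

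## 2 Related Works

**Offline RL with value function approximation.** Chen and Jiang (2019) and Xie and Jiang (2020) study completeness when all candidate policies are covered. A recent preprint (arXiv:2612.22753) proves horizon lower bounds matching offline guarantees of this kind, and a better rate with generative access. Under single-policy coverage, the closest work is the Bellman-consistent pessimism of Xie et al. (2021a), whose template we follow. Nguyen-Tang and Arora (2024) study minimax rates for more general notions of coverage. Liu et al. (2026) show that completeness under the optimality operator alone does not suffice with partial coverage.

**Sharp horizon dependence.** The total variance argument goes back to Azar et al. (2013). Subtracting a reference value function is an established way to reduce variance (Sidford et al., 2018; Xie et al., 2021b; Di et al., 2024). In our setting the data need not identify a good reference, so we optimize over it. Z. Wang et al. (2025) obtain horizon-free bounds under single-policy coverage from a realizable class of transition models.

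**Small-loss bounds.** Foster and Krishnamurthy (2021) used triangular discrimination to obtain small-loss bounds in contextual bandits. K. Wang et al. (2023) combined it with a self-bounding recursion. Under distributional completeness they proved the offline bound $\widetilde O(H\sqrt{CV^{\tilde\pi}d/N}+CH^2d/N)$, where $V^{\tilde\pi}$ is the comparator's cost. K. Wang et al. (2024) replaced that cost by a variance in the leading term, which keeps its factor $H$. Our Lemma 5.3 applies the recursion of K. Wang et al. (2023) to a difference of value functions.

**Lower bounds by aliasing.** Foster et al. (2022) and Jia et al. (2024) hide latent structure in a large state space to prove hardness without completeness. We use the same device in instances that satisfy completeness.

## 3 Preliminaries

We consider a Markov decision process (MDP) with finite but arbitrarily large state and action spaces, horizon $H$, and fixed initial state $x_1$. Costs are nonnegative and sum to at most one along any trajectory from any state. We write $Q_h^\pi,V_h^\pi$ for expected costs-to-go and $Q_h^\star,V_h^\star$ for their optimal values. Let $V^\pi=V_1^\pi(x_1)$ and $V^\star=V_1^\star(x_1)$. The *gap* of $\pi$ is $\Delta^\pi=V^\pi-V^\star$.

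For $f=(f_1,\dots,f_H)$, set $f_{H+1}=0$, $f_h(x,\pi)=\mathbb E_{a\sim\pi_h(x)}f_h(x,a)$ and $V_h^f(x)=\min_af_h(x,a)$. The Bellman operators are

$$
\mathcal T_h^\pi f_{h+1}(x,a)=\mathbb E[c+f_{h+1}(x',\pi)\mid x,a],\qquad
\mathcal T_h^\star f_{h+1}(x,a)=\mathbb E[c+V^f_{h+1}(x')\mid x,a].
$$

The learner has a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions and a class $\Pi$ of Markov policies. Let $\Pi_h$ be the set of step-$h$ components of $\Pi$. We assume $|\mathcal F_h|,|\Pi_h|\le e^d$ for all $h$.

**Assumption 3.1 (Bellman completeness).** For all $\pi\in\Pi$, $f\in\mathcal F$ and $h\in[H]$, we have $\mathcal T_h^\pi f_{h+1}\in\mathcal F_h$. Also, $\Pi$ contains a policy that is optimal from every state.

By backward induction, $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$. In particular, $Q^\star\in\mathcal F$.

**Trajectory data.** The data are $N$ independent trajectories of an unknown, possibly history-dependent behavior policy. Let $\nu_h$ and $\mu_h^\pi$ be the laws of $(x_h,a_h)$ under the behavior policy and under $\pi$. The concentrability of $\pi$ is

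$$
C^\pi=\max_h\|\mu_h^\pi/\nu_h\|_\infty\ge1.
$$

We write $\mathbb E_h$ and $\widehat{\mathbb E}_h$ for population and empirical averages over logged step-$h$ transitions $(x,a,c,x')$. For a failure probability $\delta$, set

$$
\beta=5d+\log(8H/\delta),\qquad \iota=\beta/N.
$$

## 4 Warm up: A Confidence Set for the Reference

We begin with a regression test that is more accurate for small labels. For $w,u\ge0$, the triangular discrimination is $D(w,u)=(w-u)^2/(w+u)$, with $0/0=0$.

Let $y\in[0,2]$ be a label computed from a step-$h$ transition. Let $\mathcal U$ be a finite class of $[0,1]$-valued functions of $(x,a)$. We say that $w\in\mathcal U$ *fits $y$ against $\mathcal U$* if

$$
\max_{u\in\mathcal U}\ \widehat{\mathbb E}_h\left[\frac{w-u}{w+u}\left(\frac{w+u}{2}-y\right)\right]\le10\iota .
$$

The same ratio appears in the Hellinger test of Suresh (2021).

**Lemma 4.1.** Suppose $\bar y=\mathbb E[y\mid x,a]$ belongs to $\mathcal U$. With probability at least $1-2|\mathcal U|e^{-\beta}$, the function $\bar y$ fits $y$, and every $w$ that fits $y$ satisfies $\mathbb E_hD(w,\bar y)\le80\iota$.

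Call $f\in\mathcal F$ a *candidate* if some $\pi\in\Pi$ has $f_h(x,\pi)=V_h^f(x)$ for all $h,x$. Then $Q^\star$ is a candidate, and every candidate has $\mathcal T_h^\star f_{h+1}\in\mathcal F_h$. Define the residual and its conditional mean by

$$
\xi_h^f=f_h(x,a)-c-V^f_{h+1}(x'),\qquad e_h^f=f_h-\mathcal T_h^\star f_{h+1}.
$$

The *reference set* $\mathcal R$ consists of the candidates that pass three tests:

- **(R1)** $\sum_h\widehat{\mathbb E}_h(\xi_h^f)^2\le2$.
- **(R2)** $\sum_h\max_{g\in\mathcal F_h}\widehat{\mathbb E}_h[\operatorname{sgn}(f_h-g)\,\xi_h^f]\le2\sqrt{H\iota}$.
- **(R3)** For each $h$, $f_h$ fits $c+V^f_{h+1}(x')$ against $\mathcal F_h$.

Test (R2) is a Scheffé test (Devroye and Lugosi, 2001). Testing Bellman residuals against auxiliary functions is also used by Zanette and Wainwright (2022).

**Lemma 4.2.** Suppose $H\iota\le1/16$. On an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix A, we have $Q^\star\in\mathcal R$. Moreover, for every $f\in\mathcal R$ and every policy $\pi$,

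$$
\sum_h\mathbb E_\pi|e_h^f(x_h,a_h)|\le\alpha(C^\pi),\qquad \alpha(C):=13\sqrt{C\min\{C,H\}H\iota}.
$$

This controls $f$ only along covered policies. The greedy policy of $f$ may be uncovered, so we still need pessimism.

## 5 Small-Gap Bounds for Offline RL

Algorithm 1 evaluates each policy through pairs $(f,q)$, where $f$ stands for $Q^\star$ and $q$ stands for $Q^\pi$.

> **Algorithm 1: Reference-Anchored Pessimism**
>
> **Input:** trajectories, classes $\mathcal F,\Pi$, failure probability $\delta$, weight $\kappa\in(0,1]$.
>
> 1. Compute $\mathcal R$, and let $\mathcal U_h=\{g-g':g,g'\in\mathcal F_h,\ g\ge g'\}$.
> 2. For each $\pi\in\Pi$, let $\mathcal P_\pi$ contain the pairs $(f,q)\in\mathcal R\times\mathcal F$ such that $q\ge f$ pointwise and, for every $h$, the difference $q_h-f_h$ fits $q_{h+1}(x',\pi)-V^f_{h+1}(x')$ against $\mathcal U_h$.
> 3. Compute the score
> $$J_\kappa(\pi)=\max_{(f,q)\in\mathcal P_\pi}\frac{q_1(x_1,\pi)+\kappa V_1^f(x_1)}{1+\kappa},$$
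> with $J_\kappa(\pi)=1$ if $\mathcal P_\pi$ is empty.
>
> **Output:** $\hat\pi\in\arg\min_{\pi\in\Pi}J_\kappa(\pi)$.

The term $\kappa V_1^f(x_1)$ handles a difficulty specific to partial coverage. The set $\mathcal R$ can contain references that promise very low cost in unexplored regions. Relative to such a reference, even an optimal policy has a large gap, which is hard to estimate. The score lowers the contribution of exactly these references.

**Theorem 5.1 (Small-gap bound).** Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies the following for every $\tilde\pi\in\Pi$, with $C=C^{\tilde\pi}$:

$$
V^{\hat\pi}-V^{\tilde\pi}\le26\sqrt{\frac{C\min\{C,H\}H\beta}{N}}+\kappa\Delta^{\tilde\pi}+\frac{320\,CH^2\beta}{\kappa N}.
$$

To compete with an optimal policy, take $\kappa=1$, which needs no knowledge of $C$. If instead a coverage level is given, the learner can adapt to the gap.

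**Corollary 5.2.** Given $C\ge1$, let $\hat\pi$ minimize $\sup_{\kappa\in(0,1]}\{J_\kappa(\pi)-160\,CH^2\iota/\kappa\}$. Under Assumption 3.1, with probability at least $1-\delta$, every $\tilde\pi\in\Pi$ with $C^{\tilde\pi}\le C$ satisfies

$$
V^{\hat\pi}-V^{\tilde\pi}\le26\sqrt{\frac{C\min\{C,H\}H\beta}{N}}+36H\sqrt{\frac{C\Delta^{\tilde\pi}\beta}{N}}+\frac{320\,CH^2\beta}{N}.
$$

Whenever the classical bound $H\sqrt{C\beta/N}$ is below one, each term is at most a constant times that bound.

For a comparison in the usual scaling, let each step have cost in $[0,1]$, and suppose an optimal policy in $\Pi$ has concentrability $C$. Dividing costs by $H$ shows that

$$
\widetilde O\big(C\min\{C,H\}H^3d/\varepsilon^2\big)
$$

trajectories suffice for accuracy $\varepsilon\le1$. The classical bound requires $\widetilde O(CH^4d/\varepsilon^2)$.

**Computational complexity.** Algorithm 1 searches over confidence sets. Our guarantees concern sample complexity only.

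### 5.1 Proof Sketch of Theorem 5.1

The theorem follows from a two-sided bound on the score.

**Lemma 5.3.** Suppose $H\iota\le1/16$. On $\mathcal E$, for all $\pi\in\Pi$ and $\kappa\in(0,1]$,

$$
\frac{V^\pi+\kappa V^\star}{1+\kappa}\le J_\kappa(\pi)\le V^\pi+\alpha(C^\pi)+\frac{160\,C^\pi H^2\iota}{\kappa}.
$$

The lower bound holds because $(Q^\star,Q^\pi)\in\mathcal P_\pi$. For the upper bound, view $f_h-V_h^f$ as a nonnegative cost, and let $W$ be its expected total under $\pi$. The self-bounding recursion gives

$$
q_1(x_1,\pi)-V_1^f(x_1)\le(1+\kappa)\big(W+O(C^\pi H^2\iota/\kappa)\big).
$$

Telescoping and Lemma 4.2 give $W\le V^\pi-V_1^f(x_1)+\alpha(C^\pi)$. After substitution, the reference value appears with exactly the coefficient it has in the score. Appendix A contains the full proof.

## 6 Matching Lower Bounds

Consider all instances that have horizon $H$ and size parameter $d$, satisfy Assumption 3.1, and have a comparator $\tilde\pi\in\Pi$ with $C^{\tilde\pi}\le C$ and $\Delta^{\tilde\pi}\le\Delta$. Define the minimax risk

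$$
\mathfrak M=\inf_{\text{learner}}\ \sup_{\text{instance},\,\tilde\pi}\ \mathbb E[V^{\hat\pi}-V^{\tilde\pi}].
$$

The learner knows $\mathcal F,\Pi,C,\Delta$ and may output any randomized Markov policy. Below, $\gtrsim$ hides universal constants.

**Theorem 6.1.** Let $H\ge70$, $d\ge3\log H$, $C\ge96$, $\Delta\in[0,1]$ and $m=\lfloor d/(3\log H)\rfloor$. For every $N\ge1$:

1. $\mathfrak M\gtrsim\min\{1,\sqrt{C\min\{C,H\}Hm/N}\}$.
2. $\mathfrak M\gtrsim\min\{\Delta,\ H\sqrt{C\Delta m/N}\}$.
3. If $C\ge1000\log H$, then $\mathfrak M\gtrsim\min\{1,\ CH^2m/(N\log^3H)\}$.

**Corollary 6.2 (Minimax rate).** Under the conditions of Theorem 6.1 with $C\ge1000\log H$, up to factors polylogarithmic in $H$ and $N$,

$$
\mathfrak M\asymp\min\left\{1,\ \sqrt{\frac{C\min\{C,H\}Hd}{N}}+H\sqrt{\frac{C\Delta d}{N}}+\frac{CH^2d}{N}\right\}.
$$

*Proof.* The upper bound is Corollary 5.2 with $\delta=1/(2N)$. For the lower bound, put $B=CH^2m/N$. If $B\le\Delta$, part 2 gives the middle term $\sqrt{B\Delta}$. Otherwise $\sqrt{B\Delta}\le B$, and part 3 covers it. Parts 1 and 3 give the other terms. ∎

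### 6.1 Proof Sketch of Theorem 6.1

Each step has an unknown right action, and other actions occasionally cause a harmful transition. The comparator visits only *quiet* states. The logs also contain *noisy* states, which look the same and have the same Bellman backups, but make the harmful transition much more often. The noise masks the effect of the action.

For part 1, noisy transitions are irreversible. The behavior policy can therefore afford noise of order $\min\{1,C/H\}$ on the $1/C$ fraction of steps that provide coverage.

For parts 2 and 3, a harmful transition can be undone by a key that is specific to the state. The behavior policy knows the keys, so it can experience noise repeatedly. The learner almost never meets a state whose key it has seen. Appendix B gives both constructions.

## 7 Conclusion

We determined the minimax rate of offline RL from trajectories under Bellman completeness and single-policy coverage. It depends on the comparator's distance from optimality, as well as on its coverage.

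Some questions remain. Our lower bound on the $1/N$ term needs $C\gtrsim\log H$. The bounds for the last two terms use an unknown behavior policy, so knowing that policy may permit a better rate. It would also be useful to attain the small-gap bound with an oracle-efficient algorithm.

# Appendices

## A Proofs for the Upper Bounds

### A.1 Preliminary Lemmas

Let $Y$ be a function of a step-$h$ transition with $|Y|\le1/\lambda$. Since $e^z\le1+z+z^2$ for $|z|\le1$, Chernoff's method gives, with probability at least $1-2e^{-\beta}$,

$$
|\widehat{\mathbb E}_hY-\mathbb E_hY|\le\lambda\,\mathbb E_hY^2+\iota/\lambda. \tag{1}
$$

*Proof of Lemma 4.1.* For $w\in\mathcal U$, let

$$
Y_w=\frac{w-\bar y}{w+\bar y}\left(\frac{w+\bar y}{2}-y\right),\qquad D_w=\mathbb E_hD(w,\bar y).
$$

Then $|Y_w|\le2$ and $\mathbb E_hY_w=D_w/2$. Since $(w+\bar y)/2\in[0,1]$ and $y\in[0,2]$,

$$
\left(\frac{w+\bar y}{2}-y\right)^2\le\frac{w+\bar y}{2}+2y.
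$$

Hence $\mathbb E_hY_w^2\le\frac52D_w$. Apply (1) with $\lambda=1/10$ and a union bound to get

$$
\widehat{\mathbb E}_hY_w\ge D_w/4-10\iota\qquad\text{for all }w\in\mathcal U.
$$

The statistic testing $\bar y$ against $w$ is $-\widehat{\mathbb E}_hY_w\le10\iota$, so $\bar y$ fits. If $w$ fits, then $\widehat{\mathbb E}_hY_w\le10\iota$, so $D_w\le80\iota$. ∎

**Lemma A.1.** For any behavior policy, $\sum_h\mathbb E_h(\xi_h^{Q^\star})^2\le1$.

*Proof.* Let $M_h=\sum_{t<h}c_t+V_h^\star(x_h)$ and $M_h'=\sum_{t<h}c_t+Q_h^\star(x_h,a_h)$. Then $0\le M_h\le M_h'$, and $M_h'$ is the conditional mean of $M_{h+1}$ given the history through $a_h$. Since $\xi_h^{Q^\star}=M_h'-M_{h+1}$,

$$
\mathbb E_h(\xi_h^{Q^\star})^2=\mathbb EM_{h+1}^2-\mathbb E(M_h')^2\le\mathbb EM_{h+1}^2-\mathbb EM_h^2.
$$

Sum over $h$ and use $M_{H+1}\le1$. ∎

**Lemma A.2.** For $w,u\ge0$ and $s\in(0,1/2]$, we have $w\le(1+s)u+D(w,u)/s$.

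*Proof.* Put $k=s/(2+s)$. By AM-GM,

$$
w-u\le\sqrt{(w+u)D(w,u)}\le k(w+u)+\frac{D(w,u)}{4k}.
$$

Rearranging gives $w\le(1+s)u+\frac{(2+s)^2}{8s}D(w,u)$, and $(2+s)^2\le8$. ∎

### A.2 Proof of Lemma 4.2

Suppose $H\iota\le1/16$. Let $\mathcal E$ be the event that the following hold at every step:

- Inequality (1) for $(\xi_h^f)^2$ with $\lambda=1/8$, for all $f\in\mathcal F$.
- Inequality (1) for $\operatorname{sgn}(f_h-g)\xi_h^f$ with $\lambda=\sqrt{H\iota}$, for all $f\in\mathcal F$ and $g\in\mathcal F_h$.
- The conclusion of Lemma 4.1 for the label in (R3), for all candidates $f$.
- The conclusion of Lemma 4.1 for the label in Step 2 of Algorithm 1, for all candidates $f$, all $q\in\mathcal F$ with $q\ge f$, and all $\pi\in\Pi$.

The first two applications are valid because $|\xi_h^f|\le2$. In the third, the conditional mean is $\mathcal T_h^\star f_{h+1}\in\mathcal F_h$. In the fourth, $q\ge f$ ensures that the label lies in $[0,1]$. Its conditional mean is

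$$
\mathcal T_h^\pi q_{h+1}-\mathcal T_h^\star f_{h+1}\in\mathcal U_h. \tag{2}
$$

Each item involves at most five choices from sets of size at most $e^d$. Thus $\Pr(\mathcal E^c)\le8He^{5d-\beta}=\delta$.

Work on $\mathcal E$ and write $v_h(f)=\mathbb E_h(\xi_h^f)^2$. The first item gives

$$
|\widehat{\mathbb E}_h(\xi_h^f)^2-v_h(f)|\le v_h(f)/2+8\iota. \tag{3}
$$

By Lemma A.1 and (3), the sum in (R1) for $Q^\star$ is at most $3/2+8H\iota\le2$. Its residuals have conditional mean zero, so the sum in (R2) is at most

$$
\sqrt{H\iota}\sum_hv_h(Q^\star)+\sqrt{H\iota}\le2\sqrt{H\iota}.
$$

Lemma 4.1 gives (R3). Hence $Q^\star\in\mathcal R$.

Now take $f\in\mathcal R$. By (R1) and (3), $\sum_hv_h(f)\le5$. Choose $g=\mathcal T_h^\star f_{h+1}$ in (R2). The population mean of that statistic is $\mathbb E_h|e_h^f|$, so

$$
\sum_h\mathbb E_h|e_h^f|\le(2+5+1)\sqrt{H\iota}.
$$

Changing measure gives $\sum_h\mathbb E_\pi|e_h^f|\le8C^\pi\sqrt{H\iota}$.

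Separately, (R3) and Lemma 4.1 give $\mathbb E_h(e_h^f)^2\le160\iota$. Cauchy-Schwarz then gives $\sum_h\mathbb E_\pi|e_h^f|\le H\sqrt{160\,C^\pi\iota}$. The smaller of these two bounds is at most $\alpha(C^\pi)$. ∎

### A.3 Proof of the Small-Gap Bounds

*Proof of Lemma 5.3.* We have $Q^\star\in\mathcal R$ and $Q^\pi\ge Q^\star$. For this pair, the conditional mean (2) equals $Q_h^\pi-Q_h^\star$, so it fits the label. Thus $(Q^\star,Q^\pi)\in\mathcal P_\pi$, which proves the lower bound.

For the upper bound, fix $(f,q)\in\mathcal P_\pi$. Define the nonnegative numbers

$$
G_h=\mathbb E_\pi[q_h(x_h,a_h)-V_h^f(x_h)],\qquad W_h=\mathbb E_\pi[f_h(x_h,a_h)-V_h^f(x_h)],
$$

with $G_{H+1}=0$. Let $u_h$ be the function in (2), so that $\mathbb E_\pi u_h=G_{h+1}$. Lemma 4.1 and a change of measure give

$$
\mathbb E_\pi D(q_h-f_h,u_h)\le80\,C^\pi\iota.
$$

Apply Lemma A.2 with $s=\kappa/(2H)$:

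$$
G_h=W_h+\mathbb E_\pi[q_h-f_h]\le W_h+(1+s)G_{h+1}+\frac{160\,C^\pi H\iota}{\kappa}.
$$

Since $(1+s)^H\le e^{\kappa/2}\le1+\kappa$, unrolling gives

$$
G_1\le(1+\kappa)\left(\sum_hW_h+\frac{160\,C^\pi H^2\iota}{\kappa}\right). \tag{4}
$$

Next, $W_h=\mathbb E_\pi[e_h^f+c_h+V^f_{h+1}(x_{h+1})-V_h^f(x_h)]$. Summing and using Lemma 4.2,

$$
\sum_hW_h\le V^\pi-V_1^f(x_1)+\alpha(C^\pi).
$$

Substitute this and $G_1=q_1(x_1,\pi)-V_1^f(x_1)$ into (4):

$$
q_1(x_1,\pi)+\kappa V_1^f(x_1)\le(1+\kappa)\left(V^\pi+\alpha(C^\pi)+\frac{160\,C^\pi H^2\iota}{\kappa}\right).
$$

Maximizing over $\mathcal P_\pi$ completes the proof. ∎

*Proof of Theorem 5.1.* If $H\iota>1/16$, the stated bound exceeds one. Otherwise, on $\mathcal E$, Lemma 5.3 and $J_\kappa(\hat\pi)\le J_\kappa(\tilde\pi)$ give

$$
\frac{V^{\hat\pi}+\kappa V^\star}{1+\kappa}\le V^{\tilde\pi}+\alpha(C)+\frac{160\,CH^2\iota}{\kappa}. \tag{5}
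$$

Multiply by $1+\kappa$, rearrange, and use $1+\kappa\le2$. ∎

*Proof of Corollary 5.2.* Again assume $H\iota\le1/16$ and work on $\mathcal E$. By Lemma 5.3, the objective at $\tilde\pi$ is at most $V^{\tilde\pi}+\alpha(C)$. The same is then true at $\hat\pi$, so (5) holds for every $\kappa$ simultaneously. With $B=320\,CH^2\iota$, the result follows from

$$
\inf_{0<\kappa\le1}\{\kappa\Delta^{\tilde\pi}+B/\kappa\}\le2\sqrt{B\Delta^{\tilde\pi}}+B. \qquad∎
$$

## B Proofs for the Lower Bounds

### B.1 A Common Framework

**States.** A state at step $h\ge2$ is a triple $(i,o,\tau)$, consisting of a copy $i\in[m]$, an observation $o$, and a hidden variable $\tau$. At the observation *main*, $\tau$ is quiet or noisy. At the observation *door*, $\tau\in[K]$ is a key. At other observations $\tau$ takes a single value.

Step 1 always moves to quiet main in a uniformly random copy, and the copy never changes. Unless a transition specifies the hidden variable, that variable is drawn uniformly and independently. All costs occur at step $H$.

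**Actions.** There are *guesses* $1,\dots,A$ and *resets* $r_1,\dots,r_K$. For each $2\le h\le H$ and $i\in[m]$, one guess $\theta_{h,i}$ is *right*. These parameters are independent and uniform. We omit $i$ when discussing one copy.

**Classes.** A policy in $\Pi$ chooses one action per step and copy, regardless of $(o,\tau)$. It plays $r_1$ at step 1, any guess at steps $2,\dots,H-1$, and any guess or $r_1$ at step $H$.

For $h\ge2$, $\mathcal F_h$ will be a product over copies of a class of at most $3HA\le H^3$ functions of $(o,a)$. The class $\mathcal F_1$ contains the constants obtained by backing up $\mathcal F_2$ under $\Pi$, of which there will be at most $(3H)^m$. Hence $|\mathcal F_h|,|\Pi_h|\le H^{3m}\le e^d$. Neither class depends on $\theta$.

**Behavior policy.** Set $\rho=12A/C$, which will be at most one. The behavior policy first draws a uniform phase in $\{0,1,2\}$. Steps $h\ge2$ congruent to the phase modulo 3 are *eligible*.

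At an eligible step in main, with probability $\rho$ it plays a uniform guess. We call this a *probe*. In all other cases it resets, using $r_\tau$ at a door and $r_1$ elsewhere.

In both constructions we will check that, given the phase, it is in main with probability at least $1/2$ at each eligible step. It is then quiet with probability at least $1/2$. Therefore

$$
\nu_h(i,\text{main},\text{quiet},\theta_{h,i})\ge\frac1m\cdot\frac13\cdot\frac12\cdot\frac12\cdot\frac\rho A=\frac1{Cm}. \tag{6}
$$

So a comparator that guesses right and stays in quiet main has concentrability at most $C$.

Call a policy *blind* if it is Markov and ignores $\tau$. Call a learner blind if it sees the data without hidden variables and outputs a blind policy.

**Lemma B.1 (Aliasing).** Suppose the instances above belong to the class defining $\mathfrak M$. If every blind learner has expected excess cost at least $L$, averaged over $\theta$, then $\mathfrak M\ge L$.

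*Proof.* Let $T_o$ be the set of hidden values at $o$, and fix $S\ge2N$. For each $(h,i,o)$, draw an independent uniform bijection

$$
\sigma_{h,i,o}:T_o\times[S]\to[\,|T_o|S\,].
$$

Whenever the original MDP enters $(i,o,\tau)$, an enlarged MDP enters $(i,o,\sigma_{h,i,o}(\tau,j))$ with a fresh uniform $j\in[S]$. Call the last coordinate the label.

For fixed $\sigma$ this is an ordinary MDP, and the behavior policy recovers $\tau$ through $\sigma^{-1}$. The classes ignore labels, so they reveal nothing about $\sigma$. Completeness, optimality, the comparator's value and its concentrability are all preserved.

Given a learner for the enlarged MDPs, define a blind learner as follows. It attaches uniformly random distinct labels to the occurrences of each $(h,i,o)$ and runs the given learner. It then averages the output policy over all labels of each $(h,i,o)$.

In real data, the indices $j$ are distinct at every step with probability at least $1-HN^2/S$. This event is independent of $\theta$ and the original trajectories. On it, the labels have exactly the simulated law.

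Condition on this event, on $\theta$, on the data with its hidden variables, and on the learner's output. The labels with hidden value $\tau$ consist of at most $N$ observed labels and a uniform subset of the unobserved ones. By the variance bound for sampling without replacement, an action's average probability over these $S$ labels differs from its average over all labels by $O(N/S+S^{-1/2})$ in expectation.

The output's value in the enlarged MDP depends only on these averages within hidden values. There are finitely many of them, independently of $S$, and the value is Lipschitz in them. The two learners' expected excess costs therefore differ by $o(1)$ as $S\to\infty$. ∎

Fix a copy, a blind policy, and weights $\psi_h(o)\ge0$. With expectations taken under that policy within the copy, define

$$
\Psi_h=\mathbb E\,\psi_h(o_h),\qquad z_h=\frac{\mathbb E[\psi_h(o_h)\mathbf 1\{a_h=\theta_h\}]}{\Psi_h}.
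$$

Thus $z_h$ is a weighted accuracy. We will always have $\Psi_h>0$.

Let $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Let $P_h^{\rm right}$ and $P_h^{\rm wrong}$ be the laws of the visible outcome of a right and a wrong guess at main, with uniform hidden variable. The outcome is the next observation if $h<H$, and the cost if $h=H$.

**Lemma B.2 (Guessing).** In either construction below, if $h\ge3$ and

$$
\mathsf H^2(P_h^{\rm right},P_h^{\rm wrong})\le\frac{Cm}{4AN},
$$

then the output of any blind learner satisfies $\mathbb Ez_h\le4/A$.

*Proof.* Fix all parameters except $\theta_{h,i}$. Compare $\theta_{h,i}=t$ with a null model in which no guess is right at $(h,i)$.

A probe at $h\ge3$ follows a reset, so its hidden variable is uniform given the visible history. Given the probe's outcome, the next hidden variable is quiet at main and uniform at a door, in both models. The two visible trajectory laws therefore differ only in the outcome of a probe with guess $t$ at $(h,i)$.

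Such a probe has probability at most $\rho/(3Am)=4/(Cm)$. Squared Hellinger distance is subadditive over independent trajectories, so the data laws satisfy $\mathsf H^2(\mathbb P_t,\mathbb P_\emptyset)\le1/A$.

For any estimator $\hat\theta$, the triangle inequality now gives

$$
\mathbb P_t(\hat\theta=t)\le2\,\mathbb P_\emptyset(\hat\theta=t)+2/A.
$$

Averaging over $t$ bounds its success probability by $4/A$.

Finally, for a given policy the law of $o_h$ depends only on earlier parameters. An estimator can therefore compute the learner's policy, draw $o$ with probability proportional to $\Pr(o_h=o)\psi_h(o)$, and output an action drawn from the policy at $o$. Its success probability is $\mathbb Ez_h$. ∎

To verify the hypothesis, we use the following bound. If $Q=(1-\eta)P+\eta\delta_o$, then

$$
\mathsf H^2(P,Q)\le\sum\frac{(Q-P)^2}{P}\le\frac{\eta^2}{P(o)}. \tag{7}
$$

### B.2 Proof of Theorem 6.1, Part 1

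Take $A=8$, $K=1$ and

$$
p=\min\left\{\frac12,\frac1{4\rho H}\right\},\qquad \eta=\min\left\{\frac1{4H},\sqrt{\frac{pCm}{64N}}\right\}.
$$

The observations are main, side and sink, with weights $\phi=1/2,1,0$ respectively. The cost at step $H$ is $1-\phi(o)$.

At steps $2\le h<H$, every action other than the right guess first diverts to the sink with probability $\eta$. If there is no diversion, the transition is as follows.

| State | Guess | Reset |
|---|---|---|
| quiet main | quiet main | main |
| noisy main | side w.p. $p$, sink w.p. $p$, otherwise quiet main | main |
| side | side | side |
| sink | sink | sink |

**Completeness.** For either hidden value,

$$
\mathbb E[\phi(o')\mid o,\tau,a]=(1-\eta)^{\mathbf 1\{a\ne\theta_h\}}\phi(o). \tag{8}
$$

Within each copy, take $\mathcal F_H=\{1-\phi\}$ and, for $2\le h<H$,

$$
\mathcal F_h=\left\{1-(1-\eta)^{j+\mathbf 1\{a\ne t\}}\phi(o):0\le j\le H-1-h,\ t\in[A]\right\}.
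$$

Policies in $\Pi$ use the same action at every observation of a copy, so (8) gives completeness. It also shows that guessing right is optimal from every state. This policy is our comparator, and it stays in quiet main.

**Coverage.** At each step, the behavior policy leaves main with probability at most $\eta+\rho p\le1/(2H)$. Hence (6) holds.

**Excess cost.** We have $P_h^{\rm right}(\text{sink})=p/2$. By (7), the squared Hellinger distance is at most $2\eta^2/p\le Cm/(4AN)$. Lemma B.2, with $\psi_h=\phi$, gives $\mathbb Ez_h\le1/2$ for $3\le h<H$.

By (8), $\Psi_{h+1}=\Psi_h(1-\eta(1-z_h))$. Since $\Psi_2=1/2$, all $\Psi_h$ are at least $3/8$. The expected excess cost in each copy is

$$
\mathbb E[\Psi_2-\Psi_H]\ge\frac{3\eta}{8}\sum_{h=3}^{H-1}\mathbb E[1-z_h]\ge\frac{3\eta(H-3)}{16}.
$$

Since $p\ge\min\{C,H\}/(384H)$, Lemma B.1 proves part 1. ∎

### B.3 Proof of Theorem 6.1, Parts 2 and 3

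Let $\epsilon\in(0,1/8]$ and $\lambda\in(0,1/4]$ satisfy

$$
\lambda^2\epsilon\le\frac{Cm}{64AN}. \tag{9}
$$

Set $\gamma=1-\lambda$, $K=\lceil1/\lambda\rceil$, $p_h=\epsilon\gamma^{h-2}$ and

$$
\eta_h=\frac{p_h-p_{h+1}}{1-p_{h+1}}\le2\lambda p_h\le\frac1{16}.
$$

There are five observations and two weight functions.

| | main | door | open | locked | sink |
|---|---|---|---|---|---|
| $\phi_h$ | $p_h$ | $1$ | $1$ | $1$ | $0$ |
| $\psi_h$ | $(1-1/K)p_h$ | $1-1/K$ | $0$ | $1$ | $0$ |

At steps $2\le h<H$, every action at main other than the right guess first diverts to a door with probability $\eta_h$. If there is no diversion, the transition is as follows.

| State | Guess $a$ | Reset $r_k$ |
|---|---|---|
| quiet main | quiet main | main |
| noisy main | door w.p. $p_{h+1}$, otherwise sink | main |
| door with key $\tau$ | sink w.p. $\lambda\mathbf 1\{a=\theta_h\}$, otherwise locked | open if $k=\tau$, otherwise locked |
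| open | as at a door | main |
| locked | as at a door | locked |
| sink | sink | main |

The cost at step $H$ is Bernoulli. Its mean is $0$ for the right guess, $\phi_H(o)$ for a wrong guess, and $\phi_H(o)/2$ for a reset. Always guessing right has zero cost from every state, so $\Pi$ contains an optimal policy and $V^\star=0$.

**Completeness.** When $\theta_h=t$, let

$$
\Phi_h^t(o,a)=\mathbb E[\phi_{h+1}(o')\mid o,\tau,a].
$$

This does not depend on $\tau$. At main it equals $p_{h+1}$ for the right guess, and $\eta_h+(1-\eta_h)p_{h+1}=p_h$ otherwise. At a door, both outcomes of a reset have weight one. Moreover, for every guess $a$ and every observation,

$$
\Phi_h^t(o,a)=\gamma^{\mathbf 1\{a=t\}}\phi_h(o).
$$

Within each copy, let $\mathcal F_H$ contain the $A$ possible mean cost functions. For $2\le h<H$, let

$$
\mathcal F_h=\{s\gamma^j\Phi_h^t:s\in\{0,\tfrac12,1\},\ 0\le j\le H-1-h,\ t\in[A]\}.
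$$

For $\pi\in\Pi$, each $f_{h+1}(\cdot,\pi)$ has the form $s\gamma^j\phi_{h+1}$ with $j\le H-1-h$. Its backup is $s\gamma^j\Phi_h^{\theta_h}\in\mathcal F_h$.

**Coverage.** The behavior policy never reaches locked. From any other observation, two of its resets lead to main unless a diversion occurs. It is therefore in main at each eligible step with probability at least $7/8$, and (6) holds.

**Information.** For $3\le h<H$, we have $P_h^{\rm right}(\text{door})=p_{h+1}/2$. By (7) and (9),

$$
\mathsf H^2(P_h^{\rm right},P_h^{\rm wrong})\le\frac{2\eta_h^2}{p_{h+1}}\le16\lambda^2\epsilon\le\frac{Cm}{4AN}.
$$

Thus $\mathbb Ez_h\le4/A$ at these steps.

**Cost of a blind policy.** Every blind policy satisfies

$$
\mathbb E[\psi_{h+1}(o_{h+1})\mid o_h,a_h]\ge(1-\lambda\mathbf 1\{a_h=\theta_h\})\,\psi_h(o_h).
$$

At main, this follows because $\psi=(1-1/K)\phi$ on main and all its successors. A reset at a door misses the uniform key with probability $1-1/K$ and then leads to locked. The remaining cases are immediate from the tables. Consequently,

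$$
\Psi_H\ge\left(1-\frac1K\right)\epsilon\prod_{h=2}^{H-1}(1-\lambda z_h). \tag{10}
$$

*Proof of part 2.* For $\Delta=0$ the claim is trivial. Otherwise take

$$
A=8,\qquad\epsilon=\Delta/8,\qquad\lambda=\min\left\{\frac1H,\sqrt{\frac{Cm}{512\,\epsilon N}}\right\},
$$

which satisfy (9). Modify the behavior policy so that it never probes at step $H$.

The comparator guesses right before step $H$ and then plays $r_1$. Its cost is $p_H/2\le\Delta$. In each copy, its last state-action pair has logged probability at least $1/(12m)$, so its concentrability is still at most $C$.

The data are now independent of $\theta_H$. Averaged over $\theta_H$, every final action of the learner has mean cost at least $\phi_H/2\ge\psi_H/2$. Its expected cost is therefore at least $\mathbb E\Psi_H/2$.

Put $u=\lambda(H-3)/2$, so that $u\le1/2$ and $1/K\le u/3$. We have $1-\lambda z_h\ge\gamma(1+\lambda(1-z_h))$, and $\mathbb Ez_h\le1/2$ for $3\le h<H$. Hence (10) gives

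$$
\mathbb E\Psi_H\ge(1-1/K)\,p_H(1+u)\ge p_H(1+u/2).
$$

Since $p_H\ge\epsilon/e$, the expected excess cost is at least

$$
p_Hu/4\gtrsim\epsilon\lambda H\gtrsim\min\{\Delta,\ H\sqrt{C\Delta m/N}\}.
$$

Lemma B.1 completes the proof. ∎

*Proof of part 3.* Use the unmodified behavior policy. The comparator always guesses right, so its gap is zero. Take

$$
A=\lceil80\log H\rceil,\qquad\lambda=\frac{4\log H}{H},\qquad\epsilon=\min\left\{\frac18,\frac{Cm}{64A\lambda^2N}\right\}.
$$

These satisfy (9). The conditions $H\ge70$ and $C\ge1000\log H$ ensure that $\lambda\le1/4$, $\rho\le1$ and $3HA\le H^3$.

Now $p_H\le\epsilon e^{-\lambda H/2}=\epsilon/H^2\le\lambda^2\epsilon$. The two cost laws at step $H$ thus have squared Hellinger distance at most $2p_H\le Cm/(4AN)$. So Lemma B.2 also gives $\mathbb Ez_H\le4/A$.

Every final action other than the right guess has mean cost at least $\psi_H/2$. By (10) and $K\ge4$, the learner's cost in a copy is at least

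$$
\frac{\Psi_H(1-z_H)}{2}\ge\frac{3\epsilon}{8}\left(1-\lambda-\lambda\sum_{h=3}^{H-1}z_h-z_H\right).
$$

The expression in parentheses has expectation at least $3/4-4(\lambda H+1)/A\ge1/2$. The expected excess cost is therefore at least

$$
\frac{3\epsilon}{16}\gtrsim\min\left\{1,\frac{CH^2m}{N\log^3H}\right\}.
$$

Lemma B.1 completes the proof. ∎
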